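# Link Directions Determine the Critical Step-Size for Distributed Optimization over Markovian Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus subgradient algorithm with a vanishing consensus step-size $\alpha_k$ and a gradient step-size $\beta_k$, over weight-balanced digraphs switched by a Markov chain. The standard condition for convergence of the iterates, $\sum_k\beta_k^2/\alpha_k<\infty$, does not involve the network. We show that the exact condition does. If $\beta_k^2/\alpha_k$ is proportional to $1/(k\log^\gamma (k+1))$, then the agents converge almost surely to a common minimizer of every solvable Lipschitz convex problem if and only if $\gamma\ge 2\varphi/\pi$. Here $\varphi$ is the sector angle of the mean Laplacian. Below this threshold, the agents can oscillate forever along a segment of minimizers. In particular, the critical power-law step-sizes always give convergence exactly when the mean graph is undirected, and the threshold over all networks of $N$ agents is $\gamma=1-2/N$.

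## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private convex functions by exchanging estimates with neighbors. The basic method is the consensus subgradient algorithm of Nedić and Ozdaglar [1]. Over unreliable links it is often run with two vanishing step-sizes, $\alpha_k$ for the consensus term and $\beta_k$ for the subgradient term.

Almost sure convergence under noisy communication was proved in [2], [3] with step-size conditions that include
$$\sum_k \beta_k^2/\alpha_k<\infty. \tag{1}$$
Yi and Li [4] treated Markovian switching among weight-balanced digraphs. They took $\alpha_k\asymp k^{-\delta_1}$ and $\beta_k\asymp k^{-\delta_2}$ with $\delta_2-\delta_1\ge1/2$, which implies (1). More general random networks were studied in [5], and in [6] with constant $\alpha_k$, where (1) is square summability. The continuous-time form of (1) is the Attouch–Czarnecki condition for a quadratic penalty [7], [8].

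Condition (1) excludes a natural choice of step-sizes. For fixed $\delta_1$, the usual bound on the objective error has its best exponent on the *critical line* $2\delta_2-\delta_1=1$, where (1) just fails. An example is the pair $(\delta_1,\delta_2)=(1/2,3/4)$ used for the rate analysis in [9].

Moreover, the contraction estimate in [4] uses each digraph through its undirected mirror graph. This suggests a question: *do the step-sizes that make the iterates converge depend on the directions of the links?*

We show that they do. For every network, we find the exact convergence region among power-law step-sizes with a logarithmic correction. The region is always strictly larger than (1), and its boundary is set by the numerical range of the mean Laplacian.

To our knowledge, no such threshold has been identified before. For constant $\alpha_k$, steps that are not square summable were studied in [10], and their effect on the network dependence of rates in [11]. Gharesifard and Cortés [12] showed that directed links can make a saddle-point dynamics linearly unstable. The failure found here is different: the agents reach consensus and approach the optimal set, but keep moving along it.

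The proofs adapt several known ideas:

- comparison with an earlier iterate [13];
- the Moreau envelope as a Lyapunov function [14];
- subtraction of Lyapunov functions centered at two minimizers [15];
- multipliers of Zames–Falb type [16];
- Assouad's reuse of coordinates across scales [17].

The construction in Lemma 3 was suggested by the irregular vertical curves in the Heisenberg group of [18], [19]. No result from these works is needed.

Section II formulates the problem, and Section III states the algorithm and the main results. Section IV contains the proofs and an example, and Section V concludes. Three key lemmas are proved in the Appendix.

*Notations:* $\mathbf 1\in\mathbb R^N$ is the all-ones vector and $\Gamma=I_N-\mathbf 1\mathbf 1^T/N$. The agents' vectors are stacked as the rows of a matrix. Such matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data and the sample path, but not on time indices. We write $a\asymp b$ if $cb\le a\le Cb$.

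## II. Problem Formulation

There are $N\ge2$ agents, and agent $i$ knows only $f_i$. They wish to solve
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x). \tag{2}$$

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex with uniformly bounded subgradients, and $X^*=\arg\min f$ is nonempty.

At time $k=1,2,\dots$, the communication graph is $\mathcal G_{\theta(k)}$, where $\theta(k)$ is a homogeneous Markov chain on $\{1,\dots,m\}$. The digraph $\mathcal G_r$ has adjacency matrix $A_r$ and Laplacian $L_r=I_N-A_r$. Our network assumption is that of [4].

**Assumption 2.** Each $A_r$ is doubly stochastic, the union of the $\mathcal G_r$ is strongly connected, and $\theta(k)$ is irreducible.

Let $\varpi$ be the stationary distribution, and let $L=\sum_r\varpi_rL_r$ be the *mean Laplacian*. It is the Laplacian of a strongly connected balanced digraph. Hence $L_{ii}>0$, the range of $L$ is $\mathbf 1^\perp$, and for some $\lambda>0$,
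$$L=\Gamma L=L\Gamma,\qquad \langle LV,V\rangle\ge\lambda\|\Gamma V\|^2. \tag{3}$$
The *sector angle* of the network is
$$\varphi=\max\{|\arg(\zeta^*L\zeta)|:\ \zeta\in\mathbb C^N,\ \Gamma\zeta\ne0\}. \tag{4}$$
By (3), $0\le\varphi<\pi/2$. Also, $\varphi=0$ exactly when $L=L^T$, that is, when the mean graph is undirected.

## III. Distributed Algorithm and Main Results

**Algorithm 1 (consensus subgradient algorithm [4]).** Agent $i$ starts from any $x_i(1)\in\mathbb R^n$ and iterates
$$x_i(k+1)=x_i(k)+\alpha_k\sum_{j=1}^N a_{ij}(k)\big(x_j(k)-x_i(k)\big)-\beta_kd_i(k), \tag{5}$$
where $[a_{ij}(k)]=A_{\theta(k)}$ and $d_i(k)\in\partial f_i(x_i(k))$ is arbitrary.

**Assumption 3.** The step-sizes are
$$\alpha_k=\frac{a_1}{k^{\delta_1}},\qquad \beta_k=\frac{a_2}{k^{\delta_2}\log^{\gamma/2}(k+1)}, \tag{6}$$
where $a_1,a_2>0$, $0<\delta_1<\delta_2\le1$, $\gamma\in\mathbb R$ and $\sum_k\beta_k=\infty$.

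**Theorem 1 (Almost sure convergence).** *Suppose Assumptions 1–3 hold, and*
$$2\delta_2-\delta_1>1,\qquad\text{or}\qquad 2\delta_2-\delta_1=1\ \text{ and }\ \gamma\ge\frac{2\varphi}{\pi}. \tag{7}$$
*Then, almost surely, all $x_i(k)$ converge to the same point of $X^*$.*

**Remark 1.** On the critical line, (1) requires $\gamma>1$. Since $2\varphi/\pi<1$, Theorem 1 goes beyond (1) on every network.

**Theorem 2 (Almost sure oscillation).** *Suppose Assumptions 2 and 3 hold and (7) fails. Then there are a dimension $n$ and functions $f_i$ satisfying Assumption 1 with the following properties.*

1. *The set $X^*$ is a segment of length two.*
2. *Almost surely, for all initial states and all choices of subgradients, each sequence $x_i(k)$ is bounded and its set of cluster points is the whole of $X^*$.*

**Corollary 1.** *Let $2\delta_2-\delta_1=1$.*

1. *If $\gamma=0$, Algorithm 1 converges almost surely for all problems if and only if the mean graph is undirected.*
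2. *Algorithm 1 converges almost surely for all problems on all networks of $N$ agents if and only if $\gamma\ge1-2/N$.*

**Remark 2.** Both theorems include fixed graphs, the case $m=1$. When $\varphi>0$, the dimension in Theorem 2 must grow as $\gamma\uparrow2\varphi/\pi$. Indeed, for each fixed $n$, the proof of Theorem 1 also covers values of $\gamma$ slightly below $2\varphi/\pi$.

## IV. The Proof of Main Results

### A. Reduction to the mean graph

Let $X_k,D_k\in\mathbb R^{N\times n}$ have rows $x_i(k)$ and $d_i(k)$, and let $y_k=\frac1N\sum_ix_i(k)$. Put
$$\varepsilon_k=\beta_k/\alpha_k,\qquad \tau_k=\beta_k^2/\alpha_k,\qquad \sigma=\min\{\delta_1/6,\,1-\delta_1\}.$$
We drive the mean graph with the same subgradients, by setting $Y_1=X_1$ and
$$Y_{k+1}=Y_k-\alpha_kLY_k-\beta_kD_k=Y_k-\beta_k(D_k+LU_k),\qquad U_k=\Gamma Y_k/\varepsilon_k. \tag{8}$$

**Lemma 1.** *There is an event of probability one, depending only on the network and $\delta_1$, on which the rows of $Y_k$ have average $y_k$ and*
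$$\|U_k\|\le C,\qquad \|X_k-Y_k\|\le C\varepsilon_kk^{-\sigma}.$$

From now on we work on this event, so all arguments are deterministic. In particular, $x_i(k)-y_k\to0$.

Normalize $\min f=0$, and set $F(Z)=\sum_if_i(z_i)$ for a matrix $Z$ with rows $z_i$. The function $F$ is Lipschitz, and $D_k\in\partial F(X_k)$. Hence
$$\langle D_k,Y_k-Z\rangle\ge F(Y_k)-F(Z)-C\varepsilon_kk^{-\sigma}.$$
Expanding the square in (8) and using $\beta_k^2=\alpha_k\tau_k$ gives, with $C$ independent of $Z$,
$$\tfrac12\|Y_{k+1}-Z\|^2\le\tfrac12\|Y_k-Z\|^2-\beta_k\big[F(Y_k)-F(Z)+\langle LU_k,Y_k-Z\rangle\big]+C\tau_kk^{-\sigma}. \tag{9}$$

For $z\in X^*$, let $R_k=R_k(z)=\frac12\|Y_k-\mathbf 1z^T\|^2$. Then
$$R_{k+1}\le R_k-\beta_kF(Y_k)-\tau_k\langle LU_k,U_k\rangle+C\tau_kk^{-\sigma}. \tag{10}$$
Since $F(Y_k)\ge f(y_k)-C\varepsilon_k$, we also have
$$R_{k+1}\le R_k-\beta_kf(y_k)+C\tau_k. \tag{11}$$
As $\tau_k=o(\beta_k)$ and $\sum\beta_k=\infty$, it follows that $\liminf f(y_k)=0$.

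The threshold comes from an extremal problem for the form
$$K(U,V)=\langle L(V-U),U\rangle.$$
The next two lemmas give matching bounds for this problem.

**Lemma 2.** *For each $n$ there are $C$ and $\rho\ge0$ with the following property. If $W_1,\dots,W_J\in\mathbb R^{N\times n}$ satisfy $K(W_j,W_{j'})\ge0$ for all $j<j'$, then*
$$\sum_{j<J}K(W_j,W_{j+1})\le CJ^\rho\max_j\|W_j\|^2.$$
*Here $\rho=0$ if $\varphi=0$, and $\rho<2\varphi/\pi$ if $\varphi>0$.*

**Lemma 3.** *Let $\kappa>1-2\varphi/\pi$. There are $d$, orthonormal vectors $e_1,\dots,e_N\in\mathbb R^d$, and a convergent sequence $W_j\in\mathbb R^{N\times d}$ with the following property. If $w_{ij}$ and $p_{ij}$ are the $i$-th rows of $W_j$ and $-LW_j$, then for all $i$ and all $j<j'$,*
$$\langle p_{ij}-p_{ij'},w_{ij}\rangle\ge j^{-\kappa},\qquad \langle e_i,w_{ij}\rangle\ge\tfrac34\|w_{ij}\|. \tag{12}$$

Both main proofs use the times $k_j=\lceil\exp(j^{1+b})\rceil$ for a suitable $b>0$. By (6), $\varepsilon_k$ is eventually decreasing, and
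$$\varepsilon_{k_{j+1}}/\varepsilon_{k_j}\le C\exp(-cj^b). \tag{13}$$

### B. Proof of Theorem 1

It is enough to show that $R_k(z)$ converges for every $z\in X^*$. Indeed, $y_k$ is then bounded, so it has a cluster point $z\in X^*$, and $R_k(z)\to0$ for this $z$.

**Case 1: $2\delta_2-\delta_1>1$.** Here $\sum\tau_k<\infty$, so $R_k$ converges by (11).

**Case 2: $2\delta_2-\delta_1=1$ and $\gamma>0$.** By (7), $\gamma>\rho$. Fix $0<b<\gamma-\rho$, and define
$$I_j=[k_j,k_{j+1}),\qquad t_j=\sum_{k\in I_j}\tau_k\asymp j^{\,b-\gamma(1+b)},\qquad W_j=\frac1{t_j}\sum_{k\in I_j}\tau_kU_k.$$
The $W_j$ are bounded. By (11), $R_k\le C\log(k+1)$.

Let $k\in I_j$ and $j'\ge j+2$. Apply (9) at a time $s\in I_{j'}$ with $Z=Y_k$. Since $F(Y_s)\ge-C\varepsilon_s$ and $\langle LU_s,Y_s\rangle\ge0$,
$$\tfrac12\|Y_{s+1}-Y_k\|^2\le\tfrac12\|Y_s-Y_k\|^2+\beta_s\big[F(Y_k)+\varepsilon_k\langle LU_s,U_k\rangle\big]+C\tau_s.$$
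Multiply by the decreasing factor $\varepsilon_s$ and sum over $s\in I_{j'}$. This gives
$$0\le t_{j'}\big[F(Y_k)+\varepsilon_k\langle LW_{j'},U_k\rangle\big]+C\varepsilon_{k_{j'}}(\log k_{j'}+t_{j'}).$$
We have $\varepsilon_k\ge\varepsilon_{k_{j'-1}}$, and $(\log k_{j'})/t_{j'}$ grows only polynomially in $j'$. So (13) yields
$$F(Y_k)/\varepsilon_k\ge-\langle LW_{j'},U_k\rangle-Cj^{-2}.$$

Insert this in (10) and sum over $k\in I_j$. Jensen's inequality for the convex function $U\mapsto\langle LU,U\rangle$ gives a constant $C_1$ such that
$$\omega_j:=\frac{R_{k_{j+1}}-R_{k_j}}{t_j}-C_1j^{-2}\le K(W_j,W_{j'})\qquad\text{for all }j'\ge j+2. \tag{14}$$
In particular, $\omega_j\le C$.

Consider the indices $j\in[J,2J)$ of one parity for which $\omega_j>0$. By (14), the corresponding $W_j$ satisfy the hypothesis of Lemma 2. Bounding the last $\omega_j$ of each parity by $C$, we obtain
$$\sum_{J\le j<2J}\max\{\omega_j,0\}\le CJ^\rho.$$
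Since $t_j\le Cj^{b-\gamma}$, summing over $J=2^\ell$ gives
$$\sum_j\max\{R_{k_{j+1}}-R_{k_j},0\}\le C+C\sum_{\ell\ge0}2^{\ell(b-\gamma+\rho)}<\infty.$$
Thus $R_{k_j}$ converges. For $k\in I_j$, (11) gives $R_{k_{j+1}}-Ct_j\le R_k\le R_{k_j}+Ct_j$. As $t_j\to0$, the whole sequence $R_k$ converges.

**Case 3: $2\delta_2-\delta_1=1$ and $\gamma=0$.** By (7), $L$ is symmetric. We prove convergence directly, writing $\|V\|_L^2=\langle LV,V\rangle$.

Here $\tau_k$ is a constant multiple of $1/k$. Hence there is $\nu>0$ such that $g_k=\varepsilon_k/\varepsilon_{k+1}-1$ satisfies
$$\nu\tau_k-k^{-2}\le g_k\le\nu\tau_k.$$
If $\bar z$ is the average of the rows of $Z$, then (3) and the Lipschitz property give
$$\Psi_k(Z):=\frac{F(Z)}{\varepsilon_k}+\frac{\|Z\|_L^2}{2\varepsilon_k^2}\ge\frac{f(\bar z)}{\varepsilon_k}-C\ge-C. \tag{15}$$
Let $r_k=k^{\sigma/2}$, and let $Z_k$ attain
$$V_k=\min_Z\Big\{\Psi_k(Z)+\frac{r_k}2\|Y_k-Z\|^2\Big\}.$$
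Put $\Delta_k=\Psi_k(Y_k)-\Psi_k(Z_k)$ and $w_k=\|Y_k-Z_k\|_L/\varepsilon_k$. By minimality, $\Delta_k\ge\frac{r_k}2\|Y_k-Z_k\|^2$.

Because $L$ is symmetric, the bracket in (9) with $Z=Z_k$ equals $\varepsilon_k(\Delta_k+w_k^2/2)$. Multiply (9) by $r_{k+1}$. For large $k$ we have $r_{k+1}/r_k-1\le r_k\tau_k$, so the term $\Delta_k$ absorbs the growth of $r_k$:
$$\frac{r_{k+1}}2\|Y_{k+1}-Z_k\|^2\le\frac{r_k}2\|Y_k-Z_k\|^2-\frac{r_k\tau_k}2w_k^2+C\tau_kk^{-\sigma/2}.$$
Next, (15) and $\|Z_k\|_L/\varepsilon_k\le\|U_k\|_L+w_k$ give
$$\begin{aligned}\Psi_{k+1}(Z_k)-\Psi_k(Z_k)&=g_k\Psi_k(Z_k)+(g_k+g_k^2)\frac{\|Z_k\|_L^2}{2\varepsilon_k^2}\\&\le\nu\tau_k\big[\Psi_k(Y_k)+\tfrac12\|U_k\|_L^2\big]+C\tau_k(w_k+w_k^2+k^{-1}).\end{aligned}$$
Finally, (10) reads
$$R_{k+1}-R_k\le-\tau_k\big[\Psi_k(Y_k)+\tfrac12\|U_k\|_L^2\big]+C\tau_kk^{-\sigma}.$$

Use $Z_k$ as a trial point for $V_{k+1}$ and combine these three estimates. For large $k$,
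$$V_{k+1}+\nu R_{k+1}-V_k-\nu R_k\le\tau_k\Big[C(w_k+w_k^2)-\frac{r_k}2w_k^2+Ck^{-\sigma/2}\Big]\le Ck^{-1-\sigma/2}.$$
Both $V_k$ and $R_k$ are bounded below. Hence both are bounded, and $V_k+\nu R_k(z)$ converges for every $z\in X^*$.

By (15), boundedness of $V_k$ gives $f(\bar z_k)\le C\varepsilon_k$ and $\|Y_k-Z_k\|^2\le C/r_k$. So $f(y_k)\to0$, and all cluster points of the bounded sequence $y_k$ are optimal.

Let $z,z'$ be two cluster points. Since $V_k$ does not depend on $z$, the difference $R_k(z)-R_k(z')$ converges. It has both $\pm\frac N2\|z-z'\|^2$ as subsequential limits, so $z=z'$. $\square$

### C. Proof of Theorem 2

Choose $\kappa>1-2\varphi/\pi$ and $b>0$ so that
$$G_j:=k_j\tau_{k_j}j^{-\kappa}\quad\text{satisfies}\quad\sum_{J\le j<2J}G_j\to\infty\quad(J\to\infty). \tag{16}$$
If $2\delta_2-\delta_1<1$, any choice works. On the critical line it suffices that $\kappa+\gamma(1+b)<1$, which is possible because $\gamma<2\varphi/\pi$. In both cases $\delta_2<1$.

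**Step 1: the functions.** Take the objects of Lemma 3, and let $p_{i\infty}=\lim_jp_{ij}$. Note that $\sum_ip_{i\infty}=0$. Put
$$q_j=\varepsilon_{k_j}j^{-\kappa}/16,\qquad s_j=(-1)^{\lfloor\log_2j\rfloor}.$$
The $q_j$ eventually decrease to zero, and (13) gives
$$\min_{j'<j}q_{j'}/\varepsilon_{k_j}\to\infty. \tag{17}$$
For $x=(u,v)\in\mathbb R^d\times\mathbb R$, define
$$\ell_{ij}(u,v)=\langle p_{ij},u\rangle-q_j(2+s_jv),$$
$$g_i(u)=\langle p_{i\infty},u\rangle+\max\{0,\|u\|-\tfrac43\langle e_i,u\rangle\},$$
$$f_i(u,v)=\max\Big\{g_i(u),\ \sup_j\ell_{ij}(u,v)\Big\}+\operatorname{dist}(v,[-1,1]).$$

The $f_i$ are convex and Lipschitz. One of $\langle e_1,u\rangle$ and $\langle e_2,u\rangle$ is at most $\|u\|/\sqrt2$, so $\sum_ig_i(u)\ge\|u\|/20$. Also, $f_i(0,v)=0$ for $|v|\le1$. Therefore
$$X^*=\{0\}\times[-1,1],\qquad f\ge\operatorname{dist}(\cdot,X^*)/20.$$

The first term of $f_i$ is the maximum of a compact family of affine functions. Its members are the $\ell_{ij}$ and the functions $\langle p,u\rangle$ with $p\in\partial g_i(0)$. Every subgradient of such a maximum is a convex combination of the gradients of active members [20, Thm. VI.4.4.2]. Thus $d_i(k)$ is such a combination plus a subgradient of the distance term. Let $\mu_{ij}(k)$ be the weight of $\ell_{ij}$ in this combination.

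**Step 2: the agents approach $X^*$.** Let $h_k=\min_{z\in X^*}\|Y_k-\mathbf 1z^T\|$. Applying (11) with the minimizing $z$ gives
$$h_{k+1}^2\le h_k^2-2\beta_k(ch_k-C\varepsilon_k).$$
Put $C_2=2C/c$ and let $k$ be large. There are two possibilities.

- If $h_k\ge C_2\varepsilon_k$, then $h_{k+1}\le h_k-c\beta_k/2$. Since $\varepsilon_k-\varepsilon_{k+1}=o(\beta_k)$, the quantity $h_k-2C_2\varepsilon_k$ drops by at least $c\beta_k/4$.
- If $h_k<C_2\varepsilon_k$, then $h_{k+1}\le h_k+O(\beta_k)\le2C_2\varepsilon_{k+1}$.

As $\sum\beta_k=\infty$, eventually $h_k\le2C_2\varepsilon_k$. Write $x_i(k)=(u_i(k),v_i(k))$. For large $k$ we then have
$$\|u_i(k)\|\le C\varepsilon_k,\qquad 2\pm v_i(k)\in[\tfrac12,4].$$
An active $\ell_{ij}$ is at least $\langle p_{i\infty},u_i(k)\rangle$ at $x_i(k)$. Therefore
$$\mu_{ij}(k)>0\quad\Longrightarrow\quad q_j\le C\varepsilon_k. \tag{18}$$

**Step 3: $\ell_{ij}$ carries most of the weight during $[k_j,2k_j)$.** Let $j$ be large and $k\in[k_j,2k_j)$. Then $\varepsilon_k\ge\varepsilon_{k_j}/2$, so $4q_j\le\varepsilon_kj^{-\kappa}/2$.

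At the point $(\varepsilon_kw_{ij},v_i(k))$, the function $\ell_{ij}$ exceeds every other member of the family by at least $\varepsilon_kj^{-\kappa}/2$:

- For $\ell_{ij'}$ with $j'>j$, use the first inequality in (12).
- For the linear members, the second inequality in (12) gives $g_i(w_{ij})=\langle p_{i\infty},w_{ij}\rangle$. Now let $j'\to\infty$ in the first.
- For $\ell_{ij'}$ with $j'<j$, the difference is at least $q_{j'}/2-C\varepsilon_k$, and (17) applies.

Let $\ell\ne\ell_{ij}$ be a member that is active at $x_i(k)$, with slope $p$ in the variable $u$. Comparing $\ell-\ell_{ij}$ at $x_i(k)$ and at the point above gives
$$\langle p-p_{ij},\,u_i(k)-\varepsilon_kw_{ij}\rangle\ge\varepsilon_kj^{-\kappa}/2.$$
Let a superscript $u$ denote the first $d$ columns of a matrix. Averaging over the active members and summing over $i$, we get
$$\langle D_k^u+LW_j,\,X_k^u-\varepsilon_kW_j\rangle\ge\tfrac12\varepsilon_kj^{-\kappa}\sum_i(1-\mu_{ij}(k)). \tag{19}$$

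Set $S_k=Y_k^u-\varepsilon_kW_j$, so that $\|S_k\|\le C\varepsilon_k$. By (8),
$$S_{k+1}=S_k-\beta_k(D_k^u+LW_j)-\alpha_kLS_k+(\varepsilon_k-\varepsilon_{k+1})W_j.$$
Expand the square, and use (3), (19), Lemma 1 and $\varepsilon_k^2/k\le C\tau_kk^{-\sigma}$. This gives
$$\|S_{k+1}\|^2\le\|S_k\|^2-\tau_kj^{-\kappa}\sum_i(1-\mu_{ij}(k))+C\tau_kk^{-\sigma}.$$
On this window $\tau_k\asymp\tau_{k_j}$, and $\|S_{k_j}\|^2\le C\tau_{k_j}k_j^{1-\sigma}$. Summing over the window yields
$$\sum_{k_j\le k<2k_j}(1-\mu_{ij}(k))\le Cj^\kappa k_j^{1-\sigma}=o(k_j).$$
Consequently, for every $i$ and all large $j$,
$$\sum_{k_j\le k<2k_j}\beta_k\mu_{ij}(k)q_j\ge cG_j. \tag{20}$$

**Step 4: oscillation.** Suppose that an endpoint $(0,s)$, $s=\pm1$, is not a cluster point of $y_k$. Then $sv_i(k)<1$ for all $i$ and all large $k$, so the distance term never decreases $sv_i(k)$. The last coordinate $\bar v_k$ of $y_k$ therefore satisfies
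$$s(\bar v_{k+1}-\bar v_k)\ge\frac{\beta_k}N\sum_{i,j}s\,s_j\,\mu_{ij}(k)q_j.$$
Let $J$ be a large power of two with $s_J=s$, and sum over $k_J\le k<2k_{2J-1}$.

- The terms with $j<J$ vanish, by (17) and (18).
- The terms with $J\le j<2J$ are nonnegative. By (20), they total at least $c\sum_{J\le j<2J}G_j$.
- The terms with $j\ge2J$ total at most $q_{2J}\sum_{k<2k_{2J-1}}\beta_k$ in absolute value. Since $\delta_2<1$, this is at most $Cq_{2J}k_{2J-1}\beta_{k_{2J-1}}$, which is $o(G_{2J-1})$ by (13).

By (16), $\bar v_k$ is unbounded, contradicting Step 2. So both endpoints are cluster points. Since $y_{k+1}-y_k\to0$ and $\operatorname{dist}(y_k,X^*)\to0$, the cluster set of $y_k$, and hence of each $x_i(k)$, is exactly $X^*$. $\square$

**Proof of Corollary 1.** The first part follows from the two theorems.

For the second, let $\Pi$ be the permutation matrix of a cycle of length $h\ge2$. The matrix $I-\Pi$ is normal, with eigenvalues $1-e^{2\pi\mathrm ij/h}$, so its sector angle is $\pi/2-\pi/h$. By Birkhoff's theorem, $I-L$ is a convex combination of permutation matrices, each a direct sum of cycles of length at most $N$. Hence $\varphi\le\pi/2-\pi/N$, with equality for the directed $N$-cycle. $\square$

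### D. Example

Let three agents switch between the clockwise and counterclockwise directed triangles, with stationary probabilities $p$ and $1-p$. The mirror graph does not depend on $p$. The mean Laplacian is normal, with nonzero eigenvalues $\frac32\pm\mathrm i\frac{\sqrt3}2(2p-1)$. On the critical line, convergence for all problems is thus equivalent to
$$\gamma\ge\frac2\pi\arctan\frac{|2p-1|}{\sqrt3}.$$
Take $\alpha_k=k^{-1/2}$ and $\beta_k=k^{-3/4}$. If $p=1/2$, the agents converge on every problem, although every graph they use is directed. For any other $p$, there is a problem on which they oscillate forever.

## V. Conclusions

For the step-sizes (6), we determined exactly when the consensus subgradient algorithm converges on all problems over a given balanced Markovian network. The network enters only through the sector angle of its mean Laplacian. We have not determined the threshold in a prescribed dimension $n$. The results also do not cover a constant consensus step-size, where the error $\beta_k^2$ is as large as $\tau_k$.

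## Appendix: Proof of Key Lemmas

### Proof of Lemma 1

We use an elementary fact. Suppose $r_t\ge0$ and
$$r_{t+1}\le(1-c\eta_t)r_t+C\eta_tg_t,$$
where $0<\eta_t\to0$, $g_t>0$ and $g_{t+1}/g_t=1-o(\eta_t)$. Then $r_t=O(g_t)$. Indeed, for large $t$ and any $B\ge2C/c$, the bound $r_t\le Bg_t$ implies $r_{t+1}\le B(1-c\eta_t/2)g_t\le Bg_{t+1}$.

By (3), $\|(I-\eta L)V\|\le(1-c\eta)\|V\|$ when $V=\Gamma V$ and $\eta>0$ is small. Hence, for large $k$,
$$\|\Gamma Y_{k+1}\|\le(1-c\alpha_k)\|\Gamma Y_k\|+C\alpha_k\varepsilon_k.$$
Since $1/k=o(\alpha_k)$, the fact gives $\|U_k\|\le C$.

The chain is finite and irreducible, so its Poisson equation for the centered function $r\mapsto L_r-L$ is solvable. Therefore $\sum_{s=k}^{k+h-1}(L_{\theta(s)}-L)$ is a bounded term plus a sum of $h$ bounded martingale differences. Put $h_k=\lceil k^{\delta_1/2}\rceil$. By Azuma's inequality, the bound
$$\Big\|\sum_{s=k}^{k+h_k-1}(L_{\theta(s)}-L)\Big\|\le h_k^{2/3} \tag{21}$$
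fails with probability at most $C\exp(-ch_k^{1/3})$. By the Borel–Cantelli lemma, almost surely (21) holds for all large $k$. This is the required event.

The error $E_k=X_k-Y_k$ satisfies $\mathbf 1^TE_k=0$ and
$$E_{s+1}=(I-\alpha_sL_{\theta(s)})E_s-\alpha_s(L_{\theta(s)}-L)\Gamma Y_s.$$
Let $\eta=\alpha_kh_k\asymp k^{-\delta_1/2}$. For $k\le s\le k+h_k$, the recursions give
$$\|E_s-E_k\|\le C\eta(\|E_k\|+\varepsilon_k),\qquad\|\Gamma Y_s-\Gamma Y_k\|\le C\eta\varepsilon_k,\qquad|\alpha_s/\alpha_k-1|\le C\eta. \tag{22}$$
Summing the recursion over the block and using (21) and (22),
$$\|E_{k+h_k}-(I-\eta L)E_k\|\le C\eta\,(h_k^{-1/3}+\eta)(\|E_k\|+\varepsilon_k).$$
Thus, for large $k$,
$$\|E_{k+h_k}\|\le(1-c\eta)\|E_k\|+C\eta\,\varepsilon_kk^{-\sigma}.$$
Since $h_k/k=o(\eta)$, the fact applies along consecutive blocks. It gives $\|E_k\|\le C\varepsilon_kk^{-\sigma}$ at their endpoints, and (22) extends this to all $k$. $\square$

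### Proof of Lemma 2

By (3) and scaling, we may assume that $\|W_j\|\le1$ and $W_j\in H:=\{V:V=\Gamma V\}$.

If $\varphi=0$, then $K(U,V)\le\frac12\langle LV,V\rangle-\frac12\langle LU,U\rangle$, and the sum telescopes.

Now let $\varphi>0$. Put $\kappa_0=1-2\varphi/\pi$ and $\kappa_1=(1+\kappa_0)/2<1$. All constants below are uniform in $J$ and in $\kappa\in[\kappa_0,\kappa_1]$.

*Step 1: a finite-dimensional inequality.* Suppose $V_1,\dots,V_M\in H$ satisfy $\langle LV_t,V_s\rangle=0$ for all $s<t$. Discard the zero vectors. The functional $\langle L\,\cdot\,,V_s\rangle$ vanishes on all later vectors but not on $V_s$. So the remaining vectors are linearly independent, and there are at most $\dim H$ of them.

With $S_s=\sum_{t\ge s}V_t$, we have $\lambda\|V_s\|^2\le\langle LS_s,V_s\rangle$. Hence $\|V_s\|\le C\|S_s\|$ and $\|S_{s+1}\|\le C\|S_s\|$. It follows that $\sum\|V_s\|^2\le C_0\|\sum V_s\|^2$, with $C_0$ independent of $M$.

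Consequently, for each $M$ there is $C_M$ such that arbitrary $V_1,\dots,V_M\in H$ satisfy
$$\sum_s\|V_s\|^2\le2C_0\Big\|\sum_sV_s\Big\|^2+C_M\sum_{s<t}|\langle LV_t,V_s\rangle|. \tag{23}$$
To see this, normalize $\sum\|V_s\|^2=1$. On the compact set where $2C_0\|\sum V_s\|^2\le1$, the last sum never vanishes, so it has a positive lower bound. Elsewhere (23) is trivial.

*Step 2: $K$ controls the increments.* Set $W_j=0$ for all other $j\in\mathbb Z$. For $h\ge1$, define
$$e(h)=\sum_j\|W_{j+h}-W_j\|^2,\quad T(h)=\sum_jK(W_j,W_{j+h}),\quad T^*(h)=\sum_j|K(W_j,W_{j+h})|.$$
A term of $T(h)$ can be negative only if $1\le j\le J<j+h$. Hence
$$T^*(h)\le T(h)+C\min\{h,J\}. \tag{24}$$
Let $\mathcal E=\sum_hh^{-1-\kappa}e(h)$ and $\mathcal T=\sum_hh^{-1-\kappa}T^*(h)$. Both are finite.

Fix $j$ and $h$. Write $P_s=W_{j+sh}$ and $V_s=P_s-P_{s-1}$. For $s<t$,
$$\langle LV_t,V_s\rangle=K(P_s,P_t)-K(P_s,P_{t-1})-K(P_{s-1},P_t)+K(P_{s-1},P_{t-1}).$$
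Applying (23) and summing over $j$ therefore gives
$$Me(h)\le2C_0\,e(Mh)+C_M'\sum_{r=1}^MT^*(rh). \tag{25}$$

Averaging $e(t)\le2e(g)+2e(t-g)$ over $1\le g<t$ gives $e(t)\le\frac8t\sum_{g<t}e(g)$ for $t\ge2$. Also, $\sum_{h>x}h^{-2-\kappa}\le2x^{-1-\kappa}$ for $x>0$. So for $M\ge2$,
$$\sum_hh^{-1-\kappa}e(Mh)\le\frac8M\sum_ge(g)\sum_{h>g/M}h^{-2-\kappa}\le16M^\kappa\mathcal E.$$
Now (25) yields $M\mathcal E\le32C_0M^\kappa\mathcal E+C_M''\mathcal T$. Fixing $M$ with $64C_0M^{\kappa_1}\le M$, we obtain
$$\mathcal E\le C\mathcal T. \tag{26}$$

*Step 3: a fractional multiplier.* The binomial series gives
$$m(\xi):=(1-e^{\mathrm i\xi})^\kappa=\sum_{h\ge1}\mu_h(1-e^{\mathrm ih\xi}),\qquad\mu_h=(-1)^{h+1}\binom\kappa h\asymp h^{-1-\kappa}.$$
Let $\widehat W(\xi)=\sum_jW_je^{-\mathrm ij\xi}$. By Parseval's identity,
$$\sum_h\mu_hT(h)=-\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big[m\operatorname{tr}(\widehat W^*L\widehat W)\big]d\xi,\qquad\sum_h\mu_he(h)=\frac1\pi\int_{-\pi}^\pi(\operatorname{Re}m)\|\widehat W\|^2d\xi.$$
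We have $|\arg m|\le\pi\kappa/2$, so $|m|\le C\operatorname{Re}m$. By (4), the argument of the product in the first integral is at most
$$\frac{\pi\kappa}2+\varphi=\frac\pi2+\frac\pi2(\kappa-\kappa_0)$$
in absolute value. Its real part is therefore at least $-C(\kappa-\kappa_0)(\operatorname{Re}m)\|\widehat W\|^2$. Hence $\sum_h\mu_hT(h)\le C(\kappa-\kappa_0)\mathcal E$.

Combining this with (24) and (26),
$$\mathcal T\le C(\kappa-\kappa_0)\mathcal T+C\sum_hh^{-1-\kappa}\min\{h,J\}\le C(\kappa-\kappa_0)\mathcal T+CJ^{1-\kappa}.$$
Choose $\kappa>\kappa_0$ with $C(\kappa-\kappa_0)\le1/2$. Then $T^*(1)\le\mathcal T\le CJ^{1-\kappa}$, which proves the lemma with $\rho=1-\kappa<2\varphi/\pi$. $\square$

### Proof of Lemma 3

Let $B_i(V,W)$ be the inner product of the $i$-th rows of $LV$ and $W$, and put $K_i(W,W')=B_i(W'-W,W)$. The first inequality in (12) says that $K_i(W_j,W_{j'})\ge j^{-\kappa}$. By scaling, a lower bound $cj^{-\kappa}$ suffices.

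If $\kappa>1$, take $W_j=(2-j^{1-\kappa})I_N$ and the standard basis $e_i$. Then
$$K_i(W_j,W_{j'})\ge L_{ii}\big(j^{1-\kappa}-(j+1)^{1-\kappa}\big)\ge cj^{-\kappa}.$$
Otherwise $\varphi>0$, and we fix $1-2\varphi/\pi<\kappa_1<\kappa_2<\kappa\le1$.

*Step 1: sharing the extreme angle among the agents.* Choose $\zeta$ attaining (4). After conjugating it if necessary, $\arg(\zeta^*L\zeta)=-\varphi$. Since the range of $L$ is $\mathbf 1^\perp$, there is $\eta\in\mathbb C^N$ with
$$(L\eta)_i=\zeta^*L\zeta/N-(L\zeta)_i\bar\zeta_i.$$
For $T>0$, let $Z=[\zeta,\ T\mathbf 1+\eta/T]\in\mathbb C^{N\times2}$, with rows $z_i$. As $T\to\infty$,
$$c_i:=\sum_{r=1}^2(LZ)_{ir}\bar Z_{ir}=(L\zeta)_i\bar\zeta_i+(L\eta)_i(1+\bar\eta_i/T^2)\longrightarrow\zeta^*L\zeta/N.$$
Because $\pi/2<\varphi+\pi\kappa_1/2<\pi$, we can fix $T$ so that $\operatorname{Re}(c_ie^{-\mathrm i\pi\kappa_1/2})<0$ for all $i$.

*Step 2: a finite pattern.* The positive stable law of index $\kappa_1$ has characteristic function $\chi(\xi)=\exp(-\xi^{\kappa_1}e^{-\mathrm i\pi\kappa_1/2})$ for $\xi\ge0$ [21]. By Step 1, there is $\xi_0>0$ such that
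$$\operatorname{Re}[c_i(\chi(\xi)-1)]\ge c\,\xi^{\kappa_1}\qquad(0\le\xi\le\xi_0).$$
Since $\chi$ is positive definite, for each $M$ there are unit vectors $\psi_0,\dots,\psi_{M-1}\in\mathbb C^M$ with $\psi_a^*\psi_{a'}=\chi(\xi_0(a'-a)/M)$.

Let $Q_a$ have rows $z_i\otimes\psi_a$, regarded as vectors in $\mathbb R^{4M}$. Then $\|Q_a\|=\|Z\|$, and for $a<a'$,
$$K_i(Q_a,Q_{a'})=\operatorname{Re}\big[c_i\big(\chi(\xi_0(a'-a)/M)-1\big)\big]\ge cM^{-\kappa_1}, \tag{27}$$
where $c$ does not depend on $M$.

*Step 3: repeating the pattern at all scales.* Let $r=M^{-\kappa_2/2}$, with $M$ so large that $r\le1/2$. Write $t\in[0,1)$ in its standard base-$M$ expansion $t=\sum_{\ell\ge0}a(\ell)M^{-\ell-1}$. Define matrices in $\mathbb R^{N\times8M}$ by
$$Q^\ell(t)=r^\ell[Q_{a(\ell)},\,0]\quad(\ell\text{ even}),\qquad Q^\ell(t)=r^\ell[0,\,Q_{a(\ell)}]\quad(\ell\text{ odd}).$$
Put
$$Q(t)=\sum_\ell Q^\ell(t),\qquad h_i(t)=-\sum_{\ell'<\ell}B_i\big(Q^\ell(t),Q^{\ell'}(t)\big).$$
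These functions are bounded.

Let $t<t'$, and let $q$ be the first position at which their digits differ. Then $|h_i(t')-h_i(t)|\le Cr^q$. Expand $K_i(Q(t),Q(t'))+h_i(t')-h_i(t)$ bilinearly, with level $\ell$ in the first argument of $B_i$ and level $\ell'$ in the second.

- All terms with $\ell'<q$ cancel, by the definition of $h_i$.
- Terms with $\ell<q$ vanish, as do terms with $\ell,\ell'$ of opposite parity.
- The term $\ell=\ell'=q$ is at least $cM^{-\kappa_1}r^{2q}$, by (27).
- The remaining terms have $\ell,\ell'\ge q$ and $\ell+\ell'\ge2q+2$. Their absolute values total at most $Cr^{2q+2}=CM^{-\kappa_2}r^{2q}$, with $C$ independent of $M$.

Since $\kappa_1<\kappa_2$, we can fix $M$ so large that, with a new constant $c>0$,
$$K_i(Q(t),Q(t'))+h_i(t')-h_i(t)\ge cr^{2q}. \tag{28}$$

*Step 4: realizing the corrections $h_i$.* For a large constant $S$, set
$$g_i(t)=\big(S+2h_i(t)/L_{ii}\big)^{1/2},\qquad W(t)=\big[Q(t),\ \operatorname{diag}(g_1(t),\dots,g_N(t))\big].$$
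The diagonal block contributes to $K_i(W(t),W(t'))$ the amount
$$L_{ii}\big(g_i(t')-g_i(t)\big)g_i(t)=h_i(t')-h_i(t)-\tfrac12L_{ii}\big(g_i(t')-g_i(t)\big)^2.$$
The last term is $O(r^{2q}/S)$. Also $t'-t\le M^{-q}$, so $r^{2q}\ge(t'-t)^{\kappa_2}$. For large $S$, (28) thus gives
$$K_i(W(t),W(t'))\ge c(t'-t)^{\kappa_2}.$$
Let $e_1,\dots,e_N$ be the last $N$ coordinate vectors. Since $Q$ and $h_i$ are bounded, the second inequality in (12) holds for every $W(t)$ once $S$ is large.

Finally, take $W_j=W(t_j)$ with $t_j=1-j^{1-\kappa/\kappa_2}$. For $j<j'$ we have $t_{j'}-t_j\ge cj^{-\kappa/\kappa_2}$, so $K_i(W_j,W_{j'})\ge cj^{-\kappa}$. Each digit of $t_j$ is eventually $M-1$, so $W_j$ converges. $\square$
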